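# Stochastic Frank-Wolfe under Symmetric Noise without Moments: The Optimal High-Accuracy Sample Complexity on Every Compact Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize an $L$-smooth convex function over a compact convex subset of $\mathbb R^d$ with diameter $D$ and Gaussian width $W$, accessing the set only through linear minimization. Suppose that the gradient noise is symmetric, and that each of its one-dimensional projections exceeds $\sigma$ in absolute value with probability at most $1/4$. No moment is assumed. We reach accuracy $\epsilon$ with probability $1-\delta$ using $O(1+LD^2/\epsilon)$ linear minimizations and $O(\sigma^2(W^2+D^2\log(1/\delta))/\epsilon^2)$ stochastic gradients, plus $\tilde O(d\lceil\sqrt{LD^2/\epsilon}\rceil)$ further gradients. For $\delta\le1/8$, the leading term is optimal up to an absolute constant on every such set, even for Gaussian noise and methods that may project. Tang, Balasubramanian and Lee needed a moment of order $1+\beta$ in addition to symmetry, and used $\mathrm{poly}(d)\,\epsilon^{-(5\beta+3)/(4\beta)}$ gradients. For asymmetric noise with controlled truncated moments, the same method attains the optimal power of $\epsilon$.

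## 1 INTRODUCTION

Consider the problem
$$\min_{x\in\mathcal X}f(x),\tag{1}$$
with a minimizer $x_*$. A linear minimization oracle (LMO) optimizes linear functions over $\mathcal X$. A stochastic first-order oracle (SFO), queried at $x\in\mathcal X$, returns $G=\nabla f(x)+\xi$. Given the past, $\xi$ has an unknown law $P_x$ that depends only on $x$. We count the calls to both oracles.

**Assumption 1.1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with Euclidean diameter $D>0$. The function $f$ is convex on $\mathcal X$, and its gradient is $L$-Lipschitz there, where $L>0$.

The Gaussian width of $\mathcal X$ is $W=\mathbb E\max_{x\in\mathcal X}\langle g,x\rangle$, where $g\sim N(0,I)$. It lies between $D/\sqrt{2\pi}$ and $D\sqrt d$. Each noise condition below is required at every $x\in\mathcal X$, with $\sigma>0$.

**Assumption 1.2.** The vectors $\xi$ and $-\xi$ have the same law, and $\mathbb P(\|\xi\|>\sigma)\le1/3$.

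**Assumption 1.3.** The vectors $\xi$ and $-\xi$ have the same law, and $\mathbb P(|\langle\xi,u\rangle|>\sigma)\le1/4$ for every unit vector $u$.

Assumption 1.3 is our main setting. The standard multivariate Cauchy law satisfies it with $\sigma=3$, although this law has no mean and its typical norm is of order $\sqrt d$. We also allow asymmetry, as follows.

**Assumption 1.4.** There are $p\in[0,2]$ and $\kappa\in(0,\infty]$ with $\kappa\ge p-1$ such that $\mathbb P(\|\xi\|>\sigma)\le1/3$ and, for all $t>\sigma$,
$$\mathbb E\min\{\|\xi\|,t\}^2\le\sigma^pt^{2-p},\qquad\big\|\mathbb E[\xi\,\mathbb 1\{\|\xi\|\le t\}]\big\|\le\sigma(\sigma/t)^\kappa .$$

Assumption 1.2 implies this condition with $(p,\kappa)=(0,\infty)$. For $\alpha\in(0,1]$, centered noise with $\mathbb E\|\xi\|^{1+\alpha}\le(\sigma/3)^{1+\alpha}$ satisfies it with $(p,\kappa)=(1+\alpha,\alpha)$.

### 1.1 RELATED WORK

The closest work is Tang et al. [2022], who combine conditional gradient sliding [Lan and Zhou, 2016] with robust gradient estimators. They assume a moment of order $1+\alpha$ for the norm, or of order $1+\beta$ in every direction, with $\alpha,\beta\in(0,1]$. Their Theorem 3.6 treats general noise, and their Theorem 3.13 obtains a better exponent under symmetry. By Markov's inequality, the hypotheses of the latter imply Assumption 1.3.

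Outside the projection-free setting, the exponent $(1+\alpha)/\alpha$ is known to be optimal under a moment of order $1+\alpha$ [Nemirovski and Yudin, 1983, Sadiev et al., 2023]. See Zhang et al. [2026] for recent sharp high-probability rates in the nonsmooth case.

Symmetry is also known to help. Puchkin et al. [2024] obtain $\tilde O(\epsilon^{-2})$ for unconstrained problems whose noise has symmetric, polynomially decaying marginal densities. Their variance parameter is proportional to $d$. Vukovic and Jakovetic [2026] use medoids for nonconvex problems, assuming symmetry and a first moment of the norm. He [2025] obtains $O(\epsilon^{-(p+2)/p})$ in expectation for a proximal method, under coordinatewise conditions analogous to $\kappa=p$. Novikov et al. [2023] estimate a location without moments for classes that include symmetric product and elliptical laws.

### 1.2 CONTRIBUTIONS

Our main result, Theorem 3.5(b), shows that at high accuracy all noise laws satisfying Assumption 1.3 can be handled at the cost of Gaussian noise. This holds on every feasible set, with a number of LMO calls that depends only on $LD^2/\epsilon$. Theorem 3.8 gives the matching lower bounds.

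The table compares SFO complexities when $L,D,\sigma$ are constants. Powers of $\log(1/\delta)$ are omitted in the middle column.

| Noise | Tang et al. [2022] | This paper (optimal leading term) |
|---|---|---|
| Symmetric, directional condition | $\mathrm{poly}(d)\,\epsilon^{-\frac{5\beta+3}{4\beta}}$ | $(W^2+\log\frac1\delta)\,\epsilon^{-2}$, no moments |
| Symmetric, norm condition | $\mathrm{poly}(d)\,\epsilon^{-\frac{5\alpha+3}{4\alpha}}$ | $\log\frac1\delta\;\epsilon^{-2}$, no moments |
| Centered, norm moment $1+\alpha$ | $\epsilon^{-\frac{3\alpha+2}{2\alpha}}$ | $\log\frac1\delta\;\epsilon^{-\frac{1+\alpha}{\alpha}}$ |

The width can be much smaller than $\sqrt d$. For the unit $\ell_1$ ball, $W^2\le2\log(2d)$. For the unit trace-norm ball of $d_1\times d_2$ matrices, $W^2\le2(d_1+d_2)$, while $d=d_1d_2$.

## 2 PERTURBED STOCHASTIC FRANK-WOLFE ALGORITHM

Throughout, $C$ and $c$ denote positive absolute constants. Fix $\epsilon>0$ and $\delta\in(0,1)$. Put $A_k=k(k+1)/2$ and
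$$N=\Big\lceil\sqrt{LD^2/\epsilon}\Big\rceil,\quad\ell=\log\frac4\delta,\quad\gamma=\frac{4\epsilon N^2}{D^2},\quad\eta=\frac{\epsilon N^2}{W+D\sqrt\ell}.\tag{2}$$
The gradient estimators use
$$\delta'=\frac\delta{8N},\quad b=\frac\epsilon D,\quad\Lambda=\frac{2\ell}{bN},\quad\rho=\frac1{40\Lambda},\quad s=\frac{\epsilon\sqrt N}{W+D\sqrt\ell}.\tag{3}$$
Note that $\ell\ge1$, $\gamma\ge4L$, $b/\rho=80\ell/N$ and $\Lambda^2s^2\le4\ell/N$.

**Algorithm 1** (Perturbed sliding). Choose $x_0=z_0\in\mathcal X$ and set $\theta_0=0$. For $k=1,\dots,N$:

1. Set $w_k=(A_{k-1}z_{k-1}+kx_{k-1})/A_k$.
2. Compute an estimate $\bar G_k$ of $\nabla f(w_k)$ from fresh SFO calls. Set $\theta_k=\theta_{k-1}-k\bar G_k$.
3. Set $y_0=x_{k-1}$. For $j=1,\dots,N$, draw a fresh $g_{k,j}\sim N(0,I)$ and compute
$$v_j\in\arg\max_{v\in\mathcal X}\langle\theta_k-\gamma(y_{j-1}-x_0)+\eta g_{k,j},v\rangle,\qquad y_j=\frac{A_{j-1}y_{j-1}+jv_j}{A_j}.$$
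4. Set $x_k=y_N$ and $z_k=(A_{k-1}z_{k-1}+kx_k)/A_k$.

The output is $z_N$, and exactly $N^2$ LMO calls are made.

The two-loop design is due to Lan and Zhou [2016]. Perturbing a linear oracle comes from online learning [Kalai and Vempala, 2005, Abernethy et al., 2014], and Dubois-Taine et al. [2022] used it to accelerate Frank-Wolfe in parallel. Here the quadratic term absorbs the curvature of $f$, while the perturbation absorbs high-dimensional noise.

We now describe two estimators. Each makes all its queries at one point. For $M\succ0$, write $\|x\|_M^2=x^\top Mx$.

**Algorithm 2** (Recentered clipping, with inputs $M,\sigma,p,\kappa$). Set
$$R=\max\{1,\sigma/b\},\quad\tau=24\sigma R^{1/\kappa},\quad V=\sigma^p\tau^{2-p},\quad m=\Big\lceil\frac V{\tau'b}\Big\rceil,\quad r=\Big\lceil\frac\tau\rho\Big\rceil .$$
In *general mode*, $\tau'=\tau$. In *symmetric mode*, $(p,\kappa)=(0,\infty)$ and $\tau'=\max\{\tau,\rho\}$. Define
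$$\psi(x)=x\ \text{ if }\|x\|_M\le\tau,\qquad\psi(x)=\Big(\frac{2\tau}{\|x\|_M}-\frac{\tau^2}{\|x\|_M^2}\Big)x\ \text{ otherwise}.$$
Balls and projections below refer to $\|\cdot\|_M$.

1. Draw $\lceil18\log(1/\delta')\rceil$ replies. Let $c_0$ be the reply that needs the smallest radius to cover more than half of them, with ties broken by index. Let $\Pi$ project onto the ball of radius $\tau/4$ about $c_0$.
2. For $j=1,\dots,m$, draw a reply $G_j$ and set
$$c_j=\frac{j-1}{j+2}\,c_{j-1}+\frac3{j+2}\big(\Pi c_{j-1}+\psi(G_j-\Pi c_{j-1})\big).$$
3. Return the average of $c_m$ over $r$ independent runs of step 2, all started at $c_0$.

Step 1 goes back to Nemirovski and Yudin [1983]. Truncation around a preliminary estimate appears in Nazin et al. [2019], and Tang et al. [2022] observed that symmetry removes the bias of such a scheme.

**Algorithm 3** (Ellipsoidal thinning, with input $\sigma$).

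1. Set $n_1=\lceil d\log(d/\delta')\rceil$ and $H_0=0$. For $t=1,\dots,n_1$, let $Z_t$ be the difference of two fresh replies, and set
$$M_t=\frac12\Big(\frac{e^{H_{t-1}}}{\operatorname{tr}e^{H_{t-1}}}+\frac Id\Big),\quad B_t=\frac{Z_tZ_t^\top}{2d(\sigma^2+\|Z_t\|_{M_t}^2)},\quad H_t=H_{t-1}+B_t.$$
Put $M=n_1^{-1}\sum_tM_t$.
2. Run Algorithm 2 in symmetric mode with matrix $M$ and scale $20\sigma$, so that $\tau=480\sigma$. Call its output $\widehat G$.
3. Set $V_0=3\cdot10^4\tau^2$ and draw $n_2=\lceil114V_0/s^2+18d\log(d/\delta')\rceil$ replies. Keep each reply $G$ independently with probability $\omega(G-\widehat G)$, where $\omega(x)=(1-\|x\|_M/(8\tau))_+$.
4. Return the mean of the kept replies, or $\widehat G$ if none is kept.

Step 1 is a matrix multiplicative weights update [Arora and Kale, 2007], a tool used for robust estimation by Dong et al. [2019]. Apart from oracle calls, the algorithms need only elementary vector operations and exponentials of $d\times d$ matrices.

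## 3 HIGH-PROBABILITY BOUNDS

We first isolate what Algorithm 1 needs from an estimator.

**Definition 3.1.** A *test function* is a differentiable convex $F:\mathbb R^d\to\mathbb R$ with $F(0)=0$ such that, for all $z$,
$$\|\nabla F(z)\|\le\Lambda,\qquad F(z)\le\langle\nabla F(0),z\rangle+\tfrac12\Lambda^2\|z\|^2,\tag{4}$$
$$\mathbb Ee^{F(z+sg)}\le e^{F(z)+4\ell/N}.\tag{5}$$
An estimator $\bar G$ is *$K$-admissible* if, for each query point $w$, there is an event $\mathcal E$ of probability at least $1-4\delta'$ such that every test function satisfies
$$\mathbb E\big[e^{F(\bar G-\nabla f(w))}\mathbb 1_{\mathcal E}\big]\le e^{K\ell/N}.$$

**Lemma 3.2.** *Under Assumption 1.1, Algorithm 1 with a $K$-admissible estimator satisfies $f(z_N)-f(x_*)\le(82+2K)\epsilon$ with probability at least $1-\delta$.*

The next two statements describe the estimators at a fixed point $w$.

**Lemma 3.3.** *Suppose Assumption 1.4 holds in the norm $\|\cdot\|_M$. Let $e$ be the output of Algorithm 2 minus $\nabla f(w)$. The event $\mathcal E_0=\{\|c_0-\nabla f(w)\|_M\le3\sigma\}$ has probability at least $1-\delta'$, and the following hold.*

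*(a) On $\mathcal E_0$, we have $\|e\|_M\le3\tau$ and $\mathbb E[\cosh(\|e\|_M/\rho)\mid c_0]\le\exp(C\ell/N)$.*

*(b) In general mode, $\|\mathbb E[e\mid c_0]\|_M\le Cb$ on $\mathcal E_0$.*

*(c) If the noise is symmetric, so is the law of $e$ given $\mathcal E_0$.*

**Proposition 3.4.** *Under Assumption 1.3, the matrix $M$ in Algorithm 3 satisfies $M\succeq I/(2d)$, and a fresh noise vector satisfies $\mathbb P(\|\xi\|_M>20\sigma\mid M)\le1/3$. Moreover, with probability at least $1-\delta'$,*
$$\mathbb E\big[\xi\xi^\top\mathbb 1\{\|\xi\|_M\le t\}\mid M\big]\preceq80t^2I\qquad\text{for all }t\ge20\sigma.\tag{6}$$

Thus we learn an ellipsoid that holds most of the noise and on which the noise has variance $O(\sigma^2)$ in every direction. A Euclidean ball holding most of the noise may need radius of order $\sigma\sqrt d$, which permits a directional variance of order $d\sigma^2$.

We now state the main result.

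**Theorem 3.5.** *Suppose Assumption 1.1 holds. In each case below, Algorithm 1 makes $N^2$ LMO calls and satisfies $f(z_N)-f(x_*)\le C\epsilon$ with probability at least $1-\delta$.*

*(a) Under Assumption 1.2, use Algorithm 2 in symmetric mode with $M=I$. The number of SFO calls is at most*
$$C\Big(\frac{\sigma^2D^2\log(4/\delta)}{\epsilon^2}+N\log\frac{8N}\delta\Big).$$

*(b) Under Assumption 1.3, use Algorithm 3. The number of SFO calls is at most*
$$C\Big(\frac{\sigma^2\big(W^2+D^2\log(4/\delta)\big)}{\epsilon^2}+dN\log\frac{8dN}\delta\Big).$$

**Remark 3.6.** The width need not be known. The proof remains valid when $W$ is replaced by any upper bound $\bar W$ in (2), (3) and the SFO count. One LMO call gives $\bar W=\max_{x\in\mathcal X}\langle g,x-x_0\rangle+D\sqrt{2\ell}$. By Gaussian concentration, $W\le\bar W\le W+3D\sqrt\ell$ with probability at least $1-\delta/2$.

The same framework handles asymmetric noise.

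**Theorem 3.7.** *Suppose Assumptions 1.1 and 1.4 hold, and let $R=\max\{1,\sigma D/\epsilon\}$. Use Algorithm 2 in general mode with $M=I$. Then Algorithm 1 makes $N^2$ LMO calls and satisfies $f(z_N)-f(x_*)\le C\epsilon$ with probability at least $1-\delta$. The number of SFO calls is at most*
$$C\Big(R^{2+\frac{2-p}\kappa}\log\frac4\delta+NR^{1+\frac{1-p}\kappa}+N\log\frac{8N}\delta\Big).$$

For $(p,\kappa)=(1+\alpha,\alpha)$, the leading exponent is $(1+\alpha)/\alpha$. This saves a factor $\epsilon^{-1/2}$ over Tang et al. [2022, Theorem 3.6].

**Theorem 3.8.** *Fix any $\mathcal X$ as in Assumption 1.1 and any $\delta\le1/8$. Consider a randomized method that knows $\mathcal X$ and makes at most $n$ SFO calls. Suppose it returns an $\epsilon$-optimal point of $\mathcal X$ with probability at least $1-\delta$, for every linear objective and every noise law in the stated class.*

*(a) For the class in Assumption 1.2, $n\ge c\,\sigma^2D^2\log(4/\delta)/\epsilon^2$.*

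*(b) For the class in Assumption 1.3, $n\ge c\,\sigma^2(W^2+D^2\log(4/\delta))/\epsilon^2$.*

*(c) For the class in Assumption 1.4, if $\epsilon\le\sigma D/72$, then $n\ge4\big(\frac{\sigma D}{72\epsilon}\big)^{2+\frac{2-p}\kappa}\log\frac1{4\delta}$.*

**Remark 3.9.** Since $N$ grows as $\epsilon^{-1/2}$, the first term of each upper bound dominates for small $\epsilon$, with the other parameters fixed. In that range, after rescaling $\epsilon$, Theorem 3.5 is optimal up to absolute constants. Theorem 3.7 is optimal up to constants depending on $p$ and $\kappa$. We do not claim that the remaining terms are optimal, and our numerical constants are large.

## 4 CONCENTRATION INEQUALITIES FOR TEST FUNCTIONS

We use the following standard facts.

- If $\varphi$ is $a$-Lipschitz, then $\mathbb Ee^{\varphi(g)-\mathbb E\varphi(g)}\le e^{a^2/2}$ and $\operatorname{Var}\varphi(g)\le a^2$ [Boucheron et al., 2013].
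- For symmetric matrices, $\operatorname{tr}e^{H+B}\le\operatorname{tr}(e^He^B)$ (Golden-Thompson). In particular,
$$\operatorname{tr}e^{H+B}\le\operatorname{tr}\big(e^H(I+2B)\big)\qquad\text{if }0\preceq B\preceq I.\tag{7}$$
- For a fixed symmetric $H$ and a bounded random symmetric $X$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$ [Tropp, 2012, Corollary 3.3].

Part (b) of the first lemma follows the method of Pinelis [1994].

**Lemma 4.1.** *(a) For a test function $F$ and a bounded random vector $Y$,*
$$\mathbb Ee^{F(Y)}\le e^{\Lambda\|\mathbb EY\|}\big(\mathbb E\cosh(\Lambda\|Y\|)\big)^3.$$
*(b) For independent centered vectors $u_i$ in a Euclidean space with $\|u_i\|\le6$,*
$$\mathbb E\cosh\Big\|\sum_iu_i\Big\|\le\exp\Big(C\sum_i\mathbb E\|u_i\|^2\Big).$$

*Proof.* For (a), put $a=\mathbb E\cosh(\Lambda\|Y\|)-1$. By (4), $|F(Y)|\le\Lambda\|Y\|$ and $\mathbb EF(Y)\le\Lambda\|\mathbb EY\|+a$. Since $e^x\le1+x+2(\cosh x-1)$, we get $\mathbb Ee^{F(Y)}\le1+\Lambda\|\mathbb EY\|+3a$. This implies (a).

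For (b), the Hessian of $\chi(x)=\cosh\|x\|$ has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$, both at most $\chi(x)$. Also $\chi(x+u)\le e^6\chi(x)$ when $\|u\|\le6$. Taylor's formula gives $\mathbb E\chi(x+u_i)\le\chi(x)(1+e^6\mathbb E\|u_i\|^2/2)$. Apply this to one summand at a time. □

**Lemma 4.2.** *Let $Y_1,\dots,Y_n$ be i.i.d. and centered, with $\mathbb EY_iY_i^\top\preceq V_0I$ and $\|Y_i\|^2\le V_0d$. Let $\bar Y$ be their mean, and suppose $n\ge\max\{19V_0/s^2,\ d\log(d/\delta')\}$. There is an event $\mathcal E$ of probability at least $1-\delta'$ such that, for every test function $F$ and every $z$,*
$$\mathbb E[e^{F(z+\bar Y)}\mathbb 1_{\mathcal E}]\le e^{F(z)+6\ell/N}.$$

*Proof.* Iterating (7) gives $\mathbb E\operatorname{tr}\exp(\sum_iY_iY_i^\top/(V_0d))\le de^{2n/d}$. By Markov's inequality, the event $\mathcal E=\{\sum_iY_iY_i^\top\preceq3V_0nI\}$ fails with probability at most $de^{-n/d}\le\delta'$.

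Let primes on $Y$ and $\mathcal E$ denote an independent copy, and put $a=\mathbb E[\bar Y'\mid\mathcal E']$. For a unit vector $u$,
$$|\mathbb E[\langle\bar Y,u\rangle\mathbb 1_{\mathcal E}]|=|\mathbb E[\langle\bar Y,u\rangle\mathbb 1_{\mathcal E^c}]|\le\sqrt{V_0\delta'/n}.$$
Hence $\Lambda\|a\|\le\Lambda s\sqrt{\delta'}\le\ell/N$. Also $1/\mathbb P(\mathcal E')\le e^{\ell/N}$. Use $F(z+\bar Y)\le F(z+\bar Y-a)+\Lambda\|a\|$, and apply Jensen's inequality to the convex function $e^F$. This gives
$$\mathbb E[e^{F(z+\bar Y)}\mathbb 1_{\mathcal E}]\le e^{2\ell/N}\,\mathbb E[e^{F(z+\bar Y-\bar Y')}\mathbb 1_{\mathcal E\cap\mathcal E'}].$$

Put $U_i=Y_i-Y_i'$ and enlarge $\mathcal E\cap\mathcal E'$ to $\{\sum_iU_iU_i^\top\preceq12V_0nI\}$. This event is invariant under sign changes, so we may multiply the $U_i$ by independent random signs. By Jensen's inequality, replacing the signs by independent $N(0,\pi/2)$ variables can only increase the expectation.

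Given the $U_i$ in this event, the resulting average is Gaussian with covariance at most $(6\pi V_0/n)I\preceq s^2I$. Adding an independent centered Gaussian completes it to $sg$ and again increases the expectation. Now apply (5). □

## 5 PROOFS FOR SECTION 3

*Proof of Lemma 3.2.* Translate so that $x_0=0$. Define
$$h(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle,\qquad\Psi(\theta)=\mathbb Eh(\theta+\eta g),$$
$$Q(u)=\frac\gamma2\|u\|^2,\qquad\Phi(\theta)=\min_{u\in\mathbb R^d}\{\Psi(\theta-\gamma u)+Q(u)\}.$$
The function $h$ is sublinear and $D$-Lipschitz. The function $\Phi$ is the Moreau envelope of $\Psi$. It is therefore convex and $(1/\gamma)$-smooth, and the minimizer is $u=\nabla\Phi(\theta)\in\partial\Psi(\theta-\gamma u)$. Since $\Psi(\phi+z)-\Psi(\phi)\le h(z)$ for all $z$, every subgradient of $\Psi$ lies in $\mathcal X$. Thus $\nabla\Phi(\theta)\in\mathcal X$.

We claim that
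$$\Phi(0)\le\eta W,\qquad\Phi(\theta)\ge\langle\theta,x_*\rangle-\frac{\gamma D^2}2,\qquad\mathbb E\Phi(\theta+tg)\le\Phi(\theta)+\frac{t^2W}{2\eta}.\tag{8}$$
The first bound follows by taking $u=0$, and the second from $\Psi(\phi)\ge\langle\phi,x_*\rangle$. For the third, keep $u=\nabla\Phi(\theta)$ fixed and use
$$\mathbb E\Psi(\phi+tg)=\mathbb Eh\big(\phi+\sqrt{\eta^2+t^2}\,g\big)\le\Psi(\phi)+\big(\sqrt{\eta^2+t^2}-\eta\big)W.$$

*The inner loop.* Fix $k$ and write
$$a_j=j/A_N,\qquad\phi_j=\theta_k-\gamma y_{j-1},\qquad\nu_j(\phi)=h(\phi+\eta g_{k,j})-\Psi(\phi).$$
Then $x_k=\sum_ja_jv_j$. Put $r_k=\eta\sum_ja_j\langle g_{k,j},v_j\rangle$ and $B=2\gamma D^2/(N+1)$. Expanding the square and using $j^2\le2A_j$ gives
$$A_jQ(y_j)\le A_{j-1}Q(y_{j-1})+j\big(\gamma\langle y_{j-1},v_j\rangle-Q(y_{j-1})\big)+\gamma D^2.$$
Sum over $j$ and divide by $A_N$. By the choice of $v_j$ and the definition of $\Phi$,
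$$\begin{aligned}\langle\theta_k,x_k\rangle+r_k-Q(x_k)&\ge\sum_ja_j\big(h(\phi_j+\eta g_{k,j})+Q(y_{j-1})\big)-B\\&\ge\Phi(\theta_k)+\sum_ja_j\nu_j(\phi_j)-B.\end{aligned}$$
On the other hand, for any $\theta$ and $u=\nabla\Phi(\theta)$,
$$\begin{aligned}\langle\theta,x_k\rangle+r_k-Q(x_k)&=\sum_ja_j\langle\theta-\gamma u+\eta g_{k,j},v_j\rangle+Q(u)-Q(x_k-u)\\&\le\Phi(\theta)+\sum_ja_j\nu_j(\theta-\gamma u)-Q(x_k-u).\end{aligned}$$
Define $S_k(\theta)=\sum_ja_j[\nu_j(\theta-\gamma\nabla\Phi(\theta))-\nu_j(\phi_j)]$. Subtracting the two bounds eliminates $r_k$ and yields
$$\langle\theta-\theta_k,x_k\rangle+Q(x_k-\nabla\Phi(\theta))\le\Phi(\theta)-\Phi(\theta_k)+B+S_k(\theta).\tag{9}$$

*The outer loop.* Let $\bar\Delta_k=\bar G_k-\nabla f(w_k)$, $u_k=\nabla\Phi(\theta_k)$ and $\tilde\theta_k=\theta_{k-1}-k\nabla f(w_k)$. Thus $\theta_k=\tilde\theta_k-k\bar\Delta_k$. Set
$$\Gamma_k(z)=\Phi(\tilde\theta_k-2kz)-\Phi(\tilde\theta_k)+k\langle\nabla\Phi(\tilde\theta_k)+x_*,z\rangle.$$
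Apply (9) at $\theta_{k-1}$, at $\theta_k$ and at $\theta_k-k\bar\Delta_k$. In the last case, also use $\Phi(\theta_k)\ge\Phi(\tilde\theta_k)-k\langle\nabla\Phi(\tilde\theta_k),\bar\Delta_k\rangle$. We obtain
$$\begin{aligned}k\langle\bar G_k,x_k\rangle+Q(x_k-u_{k-1})&\le\Phi(\theta_{k-1})-\Phi(\theta_k)+B+S_k(\theta_{k-1}),\\Q(x_k-u_k)&\le B+S_k(\theta_k),\\-k\langle\bar\Delta_k,x_k-x_*\rangle&\le\Gamma_k(\bar\Delta_k)+B+S_k(\theta_k-k\bar\Delta_k).\end{aligned}\tag{10}$$

Since $z_k-w_k=k(x_k-x_{k-1})/A_k$, smoothness and convexity give
$$A_k(f(z_k)-f(x_*))\le A_{k-1}(f(z_{k-1})-f(x_*))+k\langle\nabla f(w_k),x_k-x_*\rangle+L\|x_k-x_{k-1}\|^2.$$
The last term is at most $Q(x_k-u_{k-1})+Q(x_{k-1}-u_{k-1})$, because $\gamma\ge4L$. Moreover, $Q(x_0-u_0)\le\gamma D^2/2$ and $-\sum_kk\langle\bar G_k,x_*\rangle=\langle\theta_N,x_*\rangle$. Summing over $k$ and using (8) and (10),
$$A_N(f(z_N)-f(x_*))\le\eta W+7\gamma D^2+S+\sum_{k=1}^N\Gamma_k(\bar\Delta_k),\tag{11}$$
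where $S$ is the sum of all $3N$ terms $S_k(\cdot)$ in (10).

*The perturbations.* All three arguments of $S_k$ are fixed before the $k$-th inner loop, and $\phi_j$ is fixed before $g_{k,j}$ is drawn. So $S$ is a sum of martingale differences. The $(k,j)$-th difference is a centered $6\eta Da_j$-Lipschitz function of $g_{k,j}$. As $N\sum_ja_j^2\le2$, Gaussian concentration gives $\mathbb Ee^{tS}\le e^{36t^2\eta^2D^2}$. Therefore $S\le12\eta D\sqrt\ell$ with probability at least $1-e^{-\ell}$.

*The gradient errors.* The function $F_k=\ell\,\Gamma_k/(\epsilon N^2)$ is determined before $\bar G_k$ is computed. It is convex and vanishes at zero. Since $\nabla\Phi$ takes values in $\mathcal X$, we have $\|\nabla\Gamma_k\|\le2kD$, so $\|\nabla F_k\|\le\Lambda$. The smoothness constant of $F_k$ is at most $4\ell/(\epsilon\gamma)=\Lambda^2/(4\ell)$. Hence (4) holds. By (8),
$$\mathbb EF_k(z+sg)-F_k(z)\le\frac\ell{\epsilon N^2}\cdot\frac{2N^2s^2W}\eta\le\frac{2\ell}N.$$
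Gaussian concentration and $\Lambda^2s^2/2\le2\ell/N$ now give (5). Thus $F_k$ is a test function.

Let $\mathcal E_k$ be the event from Definition 3.1 at step $k$. Successive conditioning gives $\mathbb E\prod_ke^{F_k(\bar\Delta_k)}\mathbb 1_{\mathcal E_k}\le e^{K\ell}$. Hence $\sum_k\Gamma_k(\bar\Delta_k)\le(K+1)\epsilon N^2$, except with probability $4N\delta'+e^{-\ell}$.

The total failure probability is at most $4N\delta'+2e^{-\ell}=\delta$. Otherwise the right side of (11) is at most $(41+K)\epsilon N^2$, and $A_N\ge N^2/2$ finishes the proof. □

*Proof of Lemma 3.3.* We drop the subscript $M$. By translation equivariance, assume $\nabla f(w)=0$. Negating all replies negates $c_0$ and $e$ and preserves $\mathcal E_0$. This proves (c).

By Hoeffding's inequality, with probability at least $1-\delta'$ more than half of the initial replies have norm at most $\sigma$. The ball selected in step 1 then has radius at most $2\sigma$ and contains one of them, so $\mathcal E_0$ holds. From now on, condition on $c_0$ with $\|c_0\|\le3\sigma\le\tau/8$. Then $\Pi x=x$ when $\|x\|\le\tau/8$, and $\|\Pi x\|\le\tau/2$ always.

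*One update.* We have $\|\psi\|\le2\tau$. The Jacobian of $\psi$ is the identity on the ball of radius $\tau$. At radius $t>\tau$, its radial eigenvalue is $\tau^2/t^2$ and its other eigenvalues equal $2\tau/t-\tau^2/t^2$. It is therefore self-adjoint with spectrum in $[0,1]$, and it is $(C/\tau)$-Lipschitz.

Put $q=\mathbb P(\|\xi\|>\tau/2)\le\min\{1/3,4V/\tau^2\}$. For $\|x\|\le\tau/2$, the vector $x+\psi(\xi-x)$ has norm at most $3\tau$, and it equals $\xi$ when $\|\xi\|\le\tau/2$. Consequently all $c_j$, and hence $e$, have norm at most $3\tau$, and
$$\mathbb E\|x+\psi(\xi-x)\|^2\le V+9\tau^2q\le37V.\tag{12}$$

Define $U(x)=\Pi x+\mathbb E\psi(\xi-\Pi x)$. The Jacobian of $x\mapsto x+\psi(\xi-x)$ has norm at most $\mathbb 1\{\|\xi\|>\tau/2\}$ on $\|x\|\le\tau/2$. So $U$ is $q$-Lipschitz, and its Jacobian $J$ at zero satisfies
$$\|J\|\le1/3,\qquad\|U(x)-U(0)-Jx\|\le C\|x\|^2/\tau.\tag{13}$$
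The second bound is Taylor's formula for $\|x\|\le\tau/8$, and follows from the Lipschitz property otherwise.

The scalar factor in $\psi$ decreases from $1$ to $0$ on $[\tau,\infty)$. Thus $\psi(x)$ is an average of the truncations $x\mathbb 1\{\|x\|\le t\}$ over $t\ge\tau$. Assumption 1.4 gives
$$b_0:=\|U(0)\|\le\sigma(\sigma/\tau)^\kappa\le\min\{b,\tau\}.$$

*One run.* The conditional mean of $c_j$ given $c_{j-1}$ has norm at most $\frac j{j+2}\|c_{j-1}\|+\frac2{j+2}\cdot\frac{3b_0}2$. Put $\lambda_j=\mathbb E\|c_j\|^2-9b_0^2/4$. Convexity of the square and (12) give
$$(j+1)(j+2)\lambda_j\le j(j+1)\lambda_{j-1}+333V.$$
Since $\lambda_0\le9\sigma^2\le9V$, it follows that $\mathbb E\|c_j\|^2\le C(b_0^2+V/(j+1))$. Inserting this into (13) yields
$$(j+1)(j+2)\|\mathbb Ec_j\|\le j(j+1)\|\mathbb Ec_{j-1}\|+C(jb_0+V/\tau).$$
Sum from $j=2$, using $\|\mathbb Ec_1\|=\|U(c_0)\|\le b_0+3\sigma q\le b_0+V/\tau$. By the choice of $m$,
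$$\mathbb E\|c_m\|^2\le C\tau'b,\qquad\|\mathbb Ec_m\|\le C\Big(b_0+\frac V{\tau m}\Big)\le\frac{Cb\tau'}\tau.\tag{14}$$
This proves (b).

*Averaging.* Suppose $\tau'=\tau$. Apply Lemma 4.1(b) to the $r$ copies of $(c_m-\mathbb Ec_m)/(r\rho)$. They have norm at most $6$, and their total variance is at most $C\tau b/(r\rho^2)\le Cb/\rho$. Using (14) and $\cosh(x+y)\le\exp(y)\cosh x$ for $y\ge0$, we obtain $\mathbb E\cosh(\|e\|/\rho)\le\exp(Cb/\rho)$.

Otherwise $\tau'=\rho>\tau$, so $r=1$ and $\|e\|\le3\rho$. Since $\cosh x\le1+2x^2$ on $[0,3]$, (14) gives the same bound. As $b/\rho=80\ell/N$, part (a) follows. □

*Proof of Proposition 3.4.* Each $M_t$ has trace one and dominates $I/(2d)$, so the same is true of $M$.

For the quantile bound we use Gaussian rounding, as in Depersin and Lecué [2022]. Fix $M$ and draw $\zeta\sim N(0,M)$. We have $\mathbb P(\|\zeta\|>3)\le1/9$. For a fixed $\xi$ with $\|\xi\|_M>20\sigma$, we also have $\mathbb P(|\langle\xi,\zeta\rangle|\le3\sigma)\le0.12$. Therefore
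$$\tfrac34\,\mathbb P(\|\xi\|_M>20\sigma)\le\mathbb P(|\langle\xi,\zeta\rangle|>\sigma\|\zeta\|)\le\tfrac14.$$

For (6), note that $0\preceq B_t\preceq I$. Since $e^{H_{t-1}}/\operatorname{tr}e^{H_{t-1}}\preceq2M_t$, we have $\operatorname{tr}(e^{H_{t-1}}B_t)\le\operatorname{tr}(e^{H_{t-1}})/d$. Iterating (7) gives
$$H_{n_1}\preceq(\log d+2n_1/d)I.$$
Let $\bar B_t$ be the conditional mean of $B_t$ given $Z_1,\dots,Z_{t-1}$. As $e^{-x}\le1-x/2$ on $[0,1]$, operator monotonicity of the logarithm gives $\log\mathbb E[e^{-B_t}\mid Z_1,\dots,Z_{t-1}]\preceq-\bar B_t/2$. Lieb's theorem, applied successively, yields $\mathbb E\operatorname{tr}\exp(\sum_t\bar B_t/2-H_{n_1})\le d$. So, with probability at least $1-\delta'$,
$$\sum_t\bar B_t\preceq2H_{n_1}+2\log(d/\delta')I\preceq\frac{8n_1}dI.$$

Fix such an outcome, and let $Z=\xi-\xi'$ be a fresh difference. The map $M\mapsto(\sigma^2+\|Z\|_M^2)^{-1}$ is convex, so
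$$\mathbb E\frac{ZZ^\top}{\sigma^2+\|Z\|_M^2}\preceq\frac{2d}{n_1}\sum_t\bar B_t\preceq16I.$$
For $t\ge20\sigma$, restrict the expectation to $\{\|\xi\|_M\le t,\ \|\xi'\|_M\le t\}$ and bound the denominator by $\sigma^2+4t^2\le5t^2$. The cross terms in $ZZ^\top$ then vanish by symmetry, leaving
$$2\,\mathbb P(\|\xi'\|_M\le t)\;\mathbb E[\xi\xi^\top\mathbb 1\{\|\xi\|_M\le t\}]\preceq80t^2I.$$
The probability is at least $2/3$, which proves (6). □

*Proof of Theorem 3.5.* By Lemma 3.2, it suffices to show that each estimator is $C$-admissible and to count its calls.

We first prove (a). Given $\mathcal E_0$, the error is centered by Lemma 3.3(c). Since $\Lambda\le1/\rho$, Lemmas 3.3(a) and 4.1(a) give admissibility.

In symmetric mode, $\tau=24\sigma$ and $V=\tau^2$. If $\rho\ge\tau$, then $r=1$ and $Nmr\le N+80\ell\tau^2/b^2$. If $\rho<\tau$, then $Nr\le160\ell\tau/b$ and $m\le1+\tau/b$. In both cases, the $N$ executions of Algorithm 2 use at most
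$$C\big(\sigma^2\ell/b^2+N\log(1/\delta')\big)\tag{15}$$
calls. This proves (a).

For (b), assume again that $\nabla f(w)=0$. Condition on a matrix $M$ satisfying (6). By Proposition 3.4, Lemma 3.3 applies to $e=\widehat G$ with scale $20\sigma$. Condition also on $\mathcal E_0$ and on $e$, so that $\|e\|_M\le3\tau$.

A reply with $\|\xi\|_M\le20\sigma$ is kept with probability at least $1/2$. Hence $a(e):=\mathbb E\,\omega(\xi-e)\ge1/3$. By Hoeffding's inequality, at least $n_2/6$ replies are kept, except with probability $\delta'$. Given their indices, the kept replies are i.i.d. with law $\omega(\xi-e)P_w(d\xi)/a(e)$. Denote the mean of this law by $\mu(e)$.

A kept reply satisfies $\|\xi\|_M\le11\tau$, and thus $\|\xi\|^2\le242d\tau^2$. By (6), its second moment matrix is at most $3\cdot80\cdot121\tau^2I\preceq V_0I$. The centered replies therefore satisfy the hypotheses of Lemma 4.2. It follows that there is an event $\mathcal E_1$, of conditional probability at least $1-2\delta'$, such that the output $\bar G$ obeys
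$$\mathbb E[\exp(F(\bar G))\mathbb 1_{\mathcal E_1}\mid M,\mathcal E_0,e]\le\exp\big(F(\mu(e))+6\ell/N\big)\tag{16}$$
for every test function $F$.

It remains to average over $e$. Symmetry gives $\mu(-e)=-\mu(e)$ and $\mathbb E[\xi\,\omega(\xi)]=0$. Moreover,
$$|\omega(\xi-e)-\omega(\xi)|\le\frac{\|e\|_M}{8\tau}\mathbb 1\{\|\xi\|_M\le11\tau\}.$$
For a unit vector $u$, Cauchy-Schwarz and (6) now give
$$|\langle\mu(e),u\rangle|\le3\cdot\frac{\|e\|_M}{8\tau}\cdot\sqrt{80}\cdot11\tau\le40\|e\|_M.$$
Thus $\Lambda\|\mu(e)\|\le\|e\|_M/\rho$. By Lemma 3.3(c), $\mu(e)$ is centered given $M$ and $\mathcal E_0$. Lemmas 3.3(a) and 4.1(a) imply
$$\mathbb E[\exp(F(\mu(e)))\mid M,\mathcal E_0]\le\exp(C\ell/N).$$
The events (6), $\mathcal E_0$ and $\mathcal E_1$ hold together with probability at least $1-4\delta'$. With (16), this proves admissibility.

Over all iterations, step 2 of Algorithm 3 costs at most (15). Steps 1 and 3 cost
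$$N(2n_1+n_2)\le C\Big(\frac{\sigma^2(W+D\sqrt\ell)^2}{\epsilon^2}+dN\log\frac d{\delta'}\Big).$$
Adding the two counts proves (b). □

*Proof of Theorem 3.7.* Condition on $c_0$ in $\mathcal E_0$. Since $\Lambda b=2\ell/N$, Lemma 3.3(a),(b) and Lemma 4.1(a) show that the estimator is $C$-admissible. Lemma 3.2 gives the error bound.

As $\kappa\ge p-1$, we have $m\le25R^{1+(1-p)/\kappa}$. Also $Nr\le N+C\ell R^{1+1/\kappa}$. Multiplying these bounds and adding the calls from step 1 of Algorithm 2 gives the SFO count. □

*Proof of Theorem 3.8.* In all our instances the law of a reply does not depend on the query. We may therefore give the method $n$ i.i.d. replies.

Let $u$ be a unit vector along a diameter of $\mathcal X$. Put $\mu=3\epsilon/D$ and $f_\pm(x)=\pm\mu\langle u,x\rangle$. At every point the two optimality gaps sum to $3\epsilon$, so the method distinguishes $f_+$ from $f_-$. The Bretagnolle-Huber inequality states that $P(E)+P'(E^c)\ge\frac12\exp(-\mathrm{KL}(P,P'))$ for every event $E$ [Tsybakov, 2009]. If $k_0$ is the divergence between the two laws of a single reply, it gives
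$$nk_0\ge\log\frac1{4\delta}\ge\frac\ell5.\tag{17}$$

For (a), take Gaussian noise of variance $\sigma^2/4$ along $u$. Then $k_0=72\epsilon^2/(\sigma^2D^2)$, and (17) gives the claim.

For (b), take the noise $N(0,\sigma^2I/4)$. The value of $k_0$ is unchanged, so (17) gives the confidence term. It also gives the width term when $W\le40D$.

Suppose $W>40D$, and translate so that $0\in\mathcal X$. Let $f(x)=-\langle\theta,x\rangle$ with $\theta\sim N(0,a^2I)$ and $a^2=\sigma^2/(4n)$. The posterior mean $\hat\theta$ and the residual $\theta-\hat\theta$ both have law $N(0,a^2I/2)$. The residual is independent of the replies and of the output $\hat x$. With $h$ the support function of $\mathcal X$, the optimality gap is at least
$$Y=h(\theta)-h(\hat\theta)-\langle\theta-\hat\theta,\hat x\rangle.$$
This variable has mean $(1-2^{-1/2})aW\ge aW/4$ and standard deviation at most $(1+\sqrt2)aD$. By Chebyshev's inequality, $Y\ge a(W/4-5D)\ge aW/8$ with probability at least $3/4$. The method succeeds with probability at least $7/8$, so $\epsilon\ge aW/8$. That is, $n\ge\sigma^2W^2/(256\epsilon^2)$.

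For (c), note that $24\mu\le\sigma$, and set
$$a=\Big(\frac\sigma{24\mu}\Big)^{1/\kappa},\qquad T=\frac{\sigma a}2,\qquad q=\frac{a^{-p}}3,\qquad\vartheta=\frac{2\mu}{qT}=\frac{12\mu}\sigma a^{p-1}\le\frac12.$$
The last inequality uses $p-1\le\kappa$. Under $f_\pm$, the oracle returns $Yu$. Here $Y=0$ with probability $1-q$, and otherwise $Y$ has density $(1\pm\vartheta\operatorname{sign}y)/(2T)$ on $[-T,T]$. Then $\mathbb EY=\pm\mu$, so the noise is centered. Its norm is $\mu$ when $Y=0$, and is at most $2T=\sigma a$ always.

We check Assumption 1.4. First, $\mathbb P(\|\xi\|>\sigma)\le q\le1/3$. Next, for $t>\sigma$,
$$\mathbb E\min\{\|\xi\|,t\}^2\le\mu^2+q(\sigma a)^pt^{2-p}\le\sigma^pt^{2-p}.$$
The truncated mean vanishes for $t\ge\sigma a$. For $\sigma<t<\sigma a$, it has three contributions:

- The atom contributes at most $\mu$.
- The uniform part cancels outside an interval of length $2\mu$, and contributes at most $2q\mu\le\mu$.
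- The part proportional to $\vartheta$ contributes at most $2q\vartheta T=4\mu$.

Their sum is less than $24\mu=\sigma a^{-\kappa}\le\sigma(\sigma/t)^\kappa$, as required. Finally,
$$k_0=q\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le3q\vartheta^2=\frac14\Big(\frac{24\mu}\sigma\Big)^{2+\frac{2-p}\kappa},$$
and (17) proves (c). □
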